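# The Price of Avoiding Eviction: Memory–Latency Trade-offs for LLM Inference with a Time-Varying Length Mix

Claude

*Autonomous unpublished manuscript*

## Abstract

The fluid model of Ao, Luo, Simchi-Levi and Wang assigns a Key-Value (KV) cache requirement to a stream of LLM requests, and their WAIT policies approach the fluid equilibrium by preventing evictions. We determine how far this approach extends when the mix of output lengths changes over time. Suppose that lengths are at most $L$, the instantaneous fluid requirement never exceeds $M$, and the GPU has memory $cM$, where $k<c<k+1$ for an integer $k\ge1$ and $M$ is large. We show that the best worst-case ratio of mean latency to fluid latency is $L^{1/(2^k-1)}$, up to a factor $O(\log^2L)$. The lower bound holds at constant load, even for offline schedules. The matching policy knows neither output lengths nor arrival rates, but it evicts on purpose. This is necessary. Without evictions, the optimal ratio is $\Theta(L^{1/k})$ when lengths are known and future rates are not. It is $\Theta(L)$ when lengths are unknown, for every fixed $c>1$ and even with a perfect forecast of the rates. With unknown lengths, a polylogarithmic ratio therefore takes memory $(1+o(1))M\log_2\log L$ if evictions are allowed, and $\Omega(M\log L)$ if they are not.

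## 1 Introduction

A Large Language Model (LLM) answers a prompt one token at a time, and each token enlarges a KV cache that stays in GPU memory until the answer is complete. A scheduler that wants to set a running prompt aside has two options:

- *Pausing* keeps the prompt's progress, but its cache continues to occupy memory.
- *Eviction* frees the memory, but the prompt must later start again.

Ao et al. (2025) analyze this system through a fluid equilibrium with memory requirement $M^*$. For stationary arrivals, their threshold policies WAIT and Nested WAIT achieve bounded delay and avoid eviction, given suitable slack above $M^*$. Their Appendix A.1 treats time-varying rates by fixing thresholds that dominate the worst arrival rate and the worst continuation probability at every boundary. The resulting memory bound is not compared with the fluid requirement, and the delay constants may depend on the output lengths. They leave sharper changes in demand as an open direction.

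A natural improvement would be to size the GPU for the largest instantaneous requirement $\sup_tM^*(t)$, add a constant factor of headroom, and obtain latency comparable with the fluid equilibrium. This works when only the volume of traffic varies (Appendix C). We show that it fails for every scheduler when the *mix* of lengths varies, even if $M^*(t)$ is constant. We then determine what is possible instead. The answer depends strongly on whether the scheduler may evict.

### 1.1 Summary of Contributions

Call the ratio of mean latency to its fluid value the *slowdown*. Table 1 gives the optimal worst-case slowdown for memory $c\cdot\sup_tM^*(t)$, where $c>1$ is a fixed non-integer and $k=\lfloor c\rfloor$.

| Evictions | Output lengths | Forecast of rates | Optimal slowdown | Theorems |
|---|---|---|---|---|
| allowed | known or unknown | with or without | $\tilde\Theta(L^{1/(2^k-1)})$ | 1, 2 |
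| avoided | known | with | $\tilde\Theta(L^{1/(2^k-1)})$ | 1, 4 |
| avoided | known | without | $\Theta(L^{1/k})$ | 4 |
| avoided | unknown | with or without | $\Theta(L)$ | 3 |

*Table 1. The symbol $\tilde\Theta$ hides a factor $O(\log^2L)$ in the upper bound. Nested WAIT belongs to the setting of the last row.*

- *A lower bound for all schedules.* We construct nested bursts, at constant load, that force slowdown $\Omega(L^{1/(2^k-1)})$ (Section 3).
- *A matching policy.* Ranked Restart attains this exponent with no information about lengths or rates (Section 4).
- *The cost of avoiding eviction.* With memory $3.5$ times the fluid requirement, for example, the four exponents in Table 1 are $1/7$, $1/7$, $1/3$ and $1$. Unless both lengths and rates are known, avoiding eviction raises the memory multiple needed for polylogarithmic slowdown exponentially (Section 5).

### 1.2 Other Related Work

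**LLM inference.** For stationary arrivals, Nie et al. (2026) and Dong and Cao (2026) give stability conditions, and Bao (2026) obtains asymptotically optimal latency at large memory. Ao et al. (2026) show how evictions under greedy admission reduce throughput. For adversarial arrivals, Jaillet et al. (2025) and D'Ambrosio (2026) prove competitive lower bounds for deterministic schedulers that cannot pause or evict. Their instances contain requests comparable in size to the whole memory. Our bounds use requests of negligible size and a load that never exceeds its nominal level, and they allow randomization, pausing and extra memory. Feng et al. (2026a, 2026b) use restarts to handle unknown lengths, for a single backlog or for total completion time. These guarantees do not bound latency under ongoing arrivals.

**Online scheduling.** The closest classical result is due to Epstein and van Stee (2006), following Phillips et al. (2002). With $k$ machines against one, and job sizes within a ratio $\Delta$, the optimal competitive ratio for non-preemptive flow time is $\Theta(\Delta^{1/k})$ for fixed $k$. The third row of Table 1 is an analogue of that result, and its lower bound likewise releases ever shorter jobs. We know of no earlier counterpart of the exponent $1/(2^k-1)$ or of the last row. Geng et al. (2025) study flow time with restarts in terms of the number of jobs, and observe, as we do, that an offline scheduler can omit runs that will be killed.

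Several of our tools are borrowed. Periodic streams of short jobs that obstruct long jobs appear in Kellerer et al. (1999). Restarting at geometric cutoffs goes back to Shmoys et al. (1995), and Jäger et al. (2025) analyze random offsets. Staggered pipelines appear in WAIT and in Feng et al. (2026a). Raising a job's priority once it starts is the preemption-threshold rule of Wang and Saksena (1999). Lucarelli et al. (2016) charge an abandoned job to the jobs that arrived behind it.

### 1.3 Notation

Throughout, $\varepsilon\in(0,1)$ and $k\ge1$ is an integer. The constant $\gamma>0$ and the constants in $O(\cdot)$ in Theorems 1–4 depend only on $\varepsilon$ and the parameters $l,\rho$ below. They do not depend on $k$ or $L$. The symbol $o(M)$ refers to $M\to\infty$ with the workload and all other parameters fixed. We write $|J|$ for the Lebesgue measure of a set of times $J$.

## 2 Model

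We use the model of Ao et al. (2025) with a common prefill length $l\ge1$.

### 2.1 Prompts, Iterations and Memory

A prompt of *length* $n\in\{2,\dots,L\}$ has a prefill stage $s=0$ and decode stages $s=1,\dots,n-1$. It uses no memory until it is admitted for prefill. Once admitted, it occupies $l+s$ units while at stage $s$, whether it is running or paused. Total occupancy must never exceed the capacity $C$.

An iteration advances each prompt in a chosen batch by one stage. It takes time $d_0+d_1x$, where $x$ is the memory of the batch. The scheduler may idle, pause prompts, or evict prompts of its choice. An evicted prompt keeps its length and returns to stage $0$.

The *work* of the first $n$ stages is $S(n)=\sum_{s<n}(l+s)$. We will use

$$
\tfrac12n^2\le S(n)\le l\,n^2,\qquad l+n-1\le \frac{2S(n)}n,\qquad S(m)\le\frac mn\,S(n)\quad(m\le n).\tag{1}
$$

### 2.2 Workloads and the Fluid Benchmark

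If work arrives at rate $A<1/d_1$, the fluid equilibrium needs memory $M^*=d_0A/(1-d_1A)$. Let $M$ be the value of $M^*$ for which the system is designed, and let $\rho=d_1A\in[0,1)$ be the corresponding load. Choose the unit of time so that $d_0+d_1M=1$. Then $A=M$, and

$$
\text{a batch with memory }uM\text{ takes time }1-\rho+\rho u.\tag{2}
$$

A *workload* consists of a horizon $T$ and piecewise continuous functions $\lambda_n\ge0$ on $[0,T]$, not all zero almost everywhere, with

$$
\sum_{n=2}^L\lambda_n(t)S(n)\le1\quad\text{for all }t.\tag{3}
$$

The system starts empty, and prompts of each length $n$ arrive as independent Poisson processes of intensity $M\lambda_n(t)$. Condition (3) says exactly that $M^*(t)\le M$ at all times. All our lower-bound constructions satisfy it with equality. The capacity is $C=cM$.

### 2.3 Objective and Policy Classes

Let $F$ be the total time that prompts spend in the system during $[0,T]$. This is the censored latency of Ao et al. before division by the expected number of arrivals. In the design equilibrium, a prompt of length $n$ takes time $n$. The benchmark for $F$ is therefore

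$$
F^*=M\int_0^T\sum_n n\lambda_n(t)\,dt.
$$

A policy $\pi$ specifies a possibly randomized scheduler for each $M$, and knows $l,\rho,L,c$ and $M$. Its *slowdown* is

$$
R(\pi)=\sup_{\text{workloads}}\ \limsup_{M\to\infty}\ \frac{\mathbb E F}{F^*}.
$$

The limit makes individual prompts and Poisson fluctuations negligible, which is the regime most favorable to a fluid model. Every iteration lasts at least $1-\rho$, so a long stationary workload shows that $R(\pi)\ge1-\rho$.

A policy *knows lengths* if it sees each length on arrival. Otherwise it only sees whether a prompt has completed. It *has a forecast* if it is given $(\lambda,T)$ in advance. It is *eviction-free* if, for every workload, the probability of any eviction in $[0,T]$ tends to zero as $M\to\infty$. An eviction-free policy may pause prompts freely.

## 3 Limits of the Fluid Benchmark: A Lower Bound for All Schedules

**Example 1 (Two lengths).** Let prompts of length $L$ arrive at full load, except during a burst that occupies a small fraction of every period. The period is a small multiple of $L$. During bursts, prompts of length $2$ arrive at full load instead. Keeping up with the long prompts takes memory close to $M$ on average. Each of them lives through many periods, so this memory cannot be concentrated between bursts. Keeping up with a burst takes close to $M$ as well. With memory appreciably below $2M$, one of the two streams falls behind.

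Nesting this example gives the general bound.

**Theorem 1.** *If $c\le(1-\varepsilon)(k+1)$, then every policy satisfies*

$$
R(\pi)\ge\gamma\,L^{1/(2^k-1)}.
$$

*This holds even if the policy may evict and knows all arrival times and lengths in advance.*

The exponent comes from the growth of the cache. A unit of work contains only about $n^{-2}$ prompts of length $n$. A burst of such prompts must therefore last about $Kn^2$ before postponing it costs a factor $K$. The next length must outlast that burst, which leads to the recursion $n_{i+1}=Kn_i^2$. The proof is in Appendix A and applies at every finite $M$.

## 4 Scheduling with Evictions: The Ranked Restart Algorithm

### 4.1 Motivation

Informally, divide the memory into $k$ regions, called *ranks*, and a small reserve. Each rank holds one block of prompts of similar length, and each block contributes about equally to $F^*$. The reserve serves sparse traffic. Rank 1 evicts a long block only when about $K$ blocks, each $K$ times shorter, have accumulated. The evicted prompts move to rank 2.

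Rank 2 then receives only a $1/K$ fraction of the benchmark, so it can afford slowdown $K^2$. Rank 3 can afford $K^4$, and so on. Together the ranks cover lengths up to $K\cdot K^2\cdots K^{2^{k-1}}=K^{2^k-1}$. Recomputation takes time by (2), so the algorithm must also keep wasted work to a small fraction of the total.

### 4.2 The Algorithm

Assume $c\ge(1+\varepsilon)k$, and let $U=(1+\varepsilon/3)M$. For an integer $h$, put

$$
\theta=1/h,\qquad \tau=1-\rho+\rho(1+\theta)U/M,\qquad \sigma=\tau M/U.
$$

As $h\to\infty$, $\sigma$ tends to $\rho+(1-\rho)/(1+\varepsilon/3)<1$. We can therefore fix $h\ge\max\{7,3/\varepsilon\}$ with

$$
(1+\theta)^3(1+3\theta)\sigma\le1-\theta.\tag{4}
$$

Time is divided into *slots* of length $\tau\le2$, with one iteration per slot. By (2), any batch with memory at most $(1+\theta)U$ fits in a slot. In the algorithm and its analysis, times are counted in slots.

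Let $\beta=2^h$, and let $I$ be the least integer with $\beta^{I-1}\ge L$. Put $H=kh$ and $\eta=\theta/(4kI)$. Let $G$ be the least power of $\beta$ that is at least $12l\beta^5(H+1)/\eta^2$. Define

$$
K=\beta^{\lceil I/(2^k-1)\rceil},\qquad K_r=\beta^{\kappa_r}=G\,K^{2^{r-1}}\quad(r=1,\dots,k).
$$

The $\kappa_r$ are strictly increasing positive integers, and their sum is at least $I$.

Each prompt has a *state* $(i,r)$, consisting of a *scale* $i\le I$ and a *rank* $r\le k$. The *class* of this state is $p=i+\kappa_r$. To *demote* a prompt is to move it from $(i,r)$ to $(i,r+1)$.

**Algorithm 1 (Ranked Restart).**

1. **Attempts.** A new prompt enters state $(1,1)$ and draws $Z$ uniformly from $\{0,\dots,h-1\}$. Its *attempt* at scale $i$ starts from stage $0$ and runs for at most $\beta^i2^{-Z}$ stages. If the prompt is still incomplete, it is evicted and its scale increases by one.

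2. **Frames.** For each state $(i,r)$, of class $p$, cut time into windows $[e-\beta^p,e)$ with $e$ a multiple of $\beta^p$. At time $e+\beta^p$, collect the prompts in this state that originally arrived in the window. Choose $\lceil\sqrt M\rceil$ of them at random (all, if there are fewer), and run their attempts at once as a *pilot*. The remaining prompts form a *frame*. Let $W$ be the work of their attempts, and let $\hat W$ be their number times the mean work of a pilot attempt. The frame is *released* at time $e+2\beta^p$.

3. **Light frames.** If $\hat W<\eta U\beta^p$, assign the frame's prompts independently and uniformly to $\beta^p$ groups. From release onward, admit one group per slot and run its attempts without pause.

4. **Heavy frames.** Otherwise, create $\lceil\hat W/(U\beta^{i+1})\rceil$ *blocks* of $\beta^{i+1}$ groups each, and assign the prompts independently and uniformly to these groups. When a block is served, it admits its next group, if one remains, and advances all its attempts. At other times it is paused. Its *duration* is $\beta^{i+1}+\beta^i$ slots of service.

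5. **Selection.** A released block has *key* $p$ until it starts, and key $i+1$ afterward. In each slot, select a block of smallest key, with ties going to started blocks. If its state has a positive *skip counter*, then *skip* the block: discard it, demote its prompts, decrease the counter by one, and select again. Otherwise serve it. All counters start at zero.

6. **Kills.** If a block starts while another started block of the same rank is unfinished, *kill* the older block. Evict its resident prompts, demote those of its prompts that have not finished their attempts, and set the skip counter of its state to $H$.

The batch of a slot consists of the served block, the light frames and the pilots. If these rules would ever exceed the capacity or overrun a slot, the policy evicts everything and serves prompts one at a time from then on.

### 4.3 Main Guarantee

**Theorem 2.** *If $c\ge(1+\varepsilon)k$, then Ranked Restart, which uses neither lengths nor a forecast, satisfies*

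$$
R(\pi)=O\!\left(k^4\,L^{1/(2^k-1)}\log^2L\right).
$$

The random offset $Z$ limits the work lost at cutoffs, and skipping limits the work lost to kills. A busy-period argument then shows that a prompt finishing at rank $r$ is slowed by a factor $O(K_r)$. Each heavy frame causes at most one kill, which bounds the traffic that reaches the next rank. Appendix B gives the proof.

## 5 Scheduling without Evictions: The Cost of Missing Information

### 5.1 Unknown Output Lengths

We first consider the setting of Nested WAIT. Here no constant multiple of the fluid memory improves the exponent.

**Theorem 3.** *Every eviction-free policy that does not know lengths satisfies*

$$
R(\pi)\ge\gamma\,2^{-18c/(1-\rho)}\,L,
$$

*even if it has a forecast. Conversely, if $c\ge1+\varepsilon$, an eviction-free policy with neither lengths nor a forecast achieves $R(\pi)=O(L)$.*

In the construction, a prompt reaches stage $s$ with probability $s^{-3/2}$, up to a maximum length $n$. The mean length is below $4$, so any wait before admission is expensive. Yet until the maximum is reached, an admitted prompt holds expected memory at least $n^{-1/2}$, however it is paused. We halve $n$ repeatedly, and each halving ties up another fixed fraction of $M$. The proof, in Appendix C, counts only waiting before admission. The same lower bound therefore holds for time to first token.

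### 5.2 Known Output Lengths

**Theorem 4.** *Consider eviction-free policies that know lengths.*

*(a) If $c\le(1-\varepsilon)(k+1)$, every such policy without a forecast has $R(\pi)\ge\gamma L^{1/k}/k$.*

*(b) If $c\ge(1+\varepsilon)k$, some such policy without a forecast has $R(\pi)=O(L^{1/k}+\log L)$.*

*(c) If $c\ge(1+\varepsilon)k$, some such policy with a forecast attains the bound of Theorem 2.*

A forecast lets the scheduler leave room for a burst before it comes, whereas eviction makes room afterward. The proof is in Appendix D. Table 1 follows from Theorems 1–4 by choosing $\varepsilon$ with $(1+\varepsilon)k\le c\le(1-\varepsilon)(k+1)$.

Since the constants do not depend on $k$, the theorems also say how much memory to provision.

**Corollary 5.** *Fix $a\ge3$. As $L\to\infty$, the infimum of the multiples $c$ that permit slowdown at most $(\log L)^a$ is*

- *$(1+o(1))\log_2\log L$ if evictions are allowed;*
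- *$\Theta(\log L/\log\log L)$ for eviction-free policies that know lengths but have no forecast;*
- *$\Omega(\log L)$ for eviction-free policies that do not know lengths.*

The calculation is in Appendix E.

## 6 Conclusion and Future Directions

When the length mix varies, the instantaneous fluid requirement does not control latency, and no constant factor of headroom repairs this. Each further multiple of the fluid memory roughly halves the optimal exponent. A scheduler can realize this gain either by knowing both lengths and future rates or by evicting.

Several gaps remain. Theorems 1 and 2 differ by a factor $\log^2L$ for fixed $k$, integer values of $c$ are not settled, and the last item of Corollary 5 has no matching upper bound here. The upper bounds take $M\to\infty$ for each fixed workload. Their constants are large, so Ranked Restart establishes an exponent and is not proposed for deployment. We report no experiments. It would be useful to know whether a simple eviction rule added to Nested WAIT attains the same exponent.

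## Appendix A: Proof of Theorem 1

Fix $\alpha\le\varepsilon(1-\rho)/12$ such that $1/\alpha$ is a positive integer. Let $X_n(t)$ be the memory held at time $t$ by resident prompts of length $n$ whose stage is less than $(1-\alpha)n$.

### A.1 Keeping Up with One Length

The following lemma shows that keeping up with one length takes almost $M$ memory, even when memory is measured only at periodic times.

**Lemma 6.** *Let $J\subseteq[0,T)$ be a finite union of disjoint half-open intervals of length $D$. Suppose that $\lambda_n=1/S(n)$ on all but an $\alpha$ fraction of $J$, and that*

$$
\mathbb EF\le\frac{\alpha^2D}{4l\,n^2}\,M|J|.\tag{5}
$$

*Let $\mu$ be a measure on $\mathbb R$ with period $P=\alpha n$ and mass $P$ per period. Then*

$$
\mathbb E\int_JX_n\,d\mu\ge(1-\varepsilon/2)\,M|J|.
$$

*Proof.* Call a prompt of length $n$ *timely* if it arrives and completes within the same interval of $J$. Let $N$ be the number of timely prompts.

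*Step 1: Most prompts are timely.* Consider the prompts of length $n$ that arrive in $J$ at least $\alpha D/2$ before the end of their interval. Their expected work is at least $(1-3\alpha/2)M|J|$. Each one that is not timely adds at least $\alpha D/2$ to $F$. By (1) and (5), the expected work of those that are not timely is at most $l\,n^2\cdot2\,\mathbb EF/(\alpha D)\le\alpha M|J|/2$. Together with (3), this gives

$$
(1-2\alpha)M|J|\le S(n)\,\mathbb EN\le M|J|.\tag{6}
$$

*Step 2: The time average.* For a timely prompt, let $f(t)$ be its memory if at time $t$ it is in its final, successful run and at a stage less than $(1-\alpha)n$. Let $f(t)=0$ otherwise. Then $f$ is supported in $J$, and $\sum f\le X_n$. At most $\alpha n$ stages are omitted, so by (1) the counted stages of the prompt have work at least $(1-2\alpha)S(n)$.

Suppose that counted stages contribute $uM>0$ to an iteration of duration $d$. Then $\sum f\ge uM$ throughout the iteration, and $d\ge1-\rho+\rho u$. The identity

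$$
(\rho+(1-\rho)u)(1-\rho+\rho u)=u+\rho(1-\rho)(u-1)^2
$$

shows that $u\le\rho d+(1-\rho)ud$. These iterations are disjoint and lie in $J$. Summing over them gives

$$
(1-2\alpha)S(n)N\le\rho M|J|+(1-\rho)\sum\int f\,dt.\tag{7}
$$

*Step 3: The periodic average.* Each $f$ is nondecreasing on an interval and zero outside it, so its positive superlevel sets are intervals. An interval of length $x$ has $\mu$-measure at least $x-P$. Integrating over levels and using (1),

$$
\int f\,d\mu\ge\int f\,dt-P\max f\ge\int f\,dt-2\alpha S(n).
$$

Sum over timely prompts, take expectations, and apply (6) and (7):

$$
\frac{\mathbb E\int_JX_n\,d\mu}{M|J|}\ge\frac{(1-2\alpha)^2-\rho}{1-\rho}-2\alpha\ge1-\frac{6\alpha}{1-\rho}\ge1-\frac\varepsilon2.\qquad\blacksquare
$$

### A.2 Nested Bursts

In this appendix, let $K$ be the largest multiple of $1/\alpha$ that is at most $L^{1/(2^k-1)}/4$. If $\alpha K<2$, the theorem follows from $R(\pi)\ge1-\rho$ by taking $\gamma$ small. So assume $\alpha K\ge2$, and define

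$$
n_0=2,\qquad n_{i+1}=Kn_i^2,\qquad P_i=\alpha n_i,\qquad D_i=\alpha^2Kn_i^2.
$$

Then $n_k=2(2K)^{2^k-1}\le L$. Moreover $D_{i-1}=\alpha P_i$, and both $D_i$ and $P_{i+1}$ are integer multiples of $P_i$.

Let $T=D_k$ and $J_k=[0,T)$. For $i=k,\dots,1$, put

$$
J_{i-1}=\{t\in J_i:\ t\bmod P_i<\alpha P_i\},
$$

and let $J_{-1}=\emptyset$. Each $J_i$ with $i\ge0$ is a union of intervals of length $D_i$, and $|J_i|=\alpha^{-i}|J_0|$. On $J_i\setminus J_{i-1}$, set $\lambda_{n_i}=1/S(n_i)$ and set all other intensities to zero. Since $n_i\ge2K^i$, (1) gives

$$
F^*\le M\sum_{i=0}^k\frac{2|J_i|}{n_i}\le M|J_0|\sum_{i\ge0}(\alpha K)^{-i}\le2M|J_0|.
$$

Suppose that $\mathbb EF\le\alpha^4KF^*/(8l)$. Then (5) holds for $(J_i,D_i,n_i)$ for every $i$.

Let $\mu_i$ be $\alpha^{-i}$ times Lebesgue measure restricted to the set

$$
\{t:\ t\bmod P_j<\alpha P_j\text{ for }1\le j\le i\}.
$$

By the divisibility relations, $\mu_i$ has period $P_i$ and mass $P_i$ per period. Its restriction to $J_i$ is $\alpha^{-i}$ times Lebesgue measure on $J_0$. Lemma 6 therefore gives

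$$
\mathbb E\int_{J_0}X_{n_i}\,dt\ge(1-\varepsilon/2)M|J_0|\qquad(i=0,\dots,k).
$$

Since $\sum_iX_{n_i}\le cM$ at all times, we get $c\ge(1-\varepsilon/2)(k+1)$, a contradiction. Hence $\mathbb EF>\alpha^4KF^*/(8l)$ for every $M$. Finally, $K\ge L^{1/(2^k-1)}/8$. No step restricted the information available to the scheduler. $\blacksquare$

## Appendix B: Proof of Theorem 2

Fix a workload and extend it by zero after $T$. We analyze rules 1–6 as if memory and slot limits were not enforced, and show that with probability $1-o(1)$ the limits are respected.

A prompt of length $n$ reaches a scale $i\ge2$ only if $n>\beta^{i-1}2^{-Z}>\beta^{i-2}$. So every scale $i$ that it reaches, including $i=1$, satisfies

$$
\beta^i<\beta^2n.\tag{8}
$$

The cutoff at scale $I$ exceeds $L$, so no prompt goes beyond that scale.

### B.1 Concentration

The *total work* of a prompt is the sum of the works of its attempts, counting each scale once. It depends only on $(n,Z)$ and is at least $S(n)$. As $(i,Z)$ varies, the cutoff $\beta^i2^{-Z}$ takes each power of two at most once. By (1), the expected work of attempts that stop at a cutoff below $n$ is at most

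$$
\frac1h\sum_{a\ge1:\ 2^a<n}\frac{2^a}{n}S(n)\le2\theta S(n).
$$

By (3), the expected total work arriving in one slot is therefore at most $(1+2\theta)\sigma U$. Let $\mathcal E$ be the event that all of the following hold:

1. The total work arriving in each slot is at most $(1+3\theta)\sigma U$. By (4), this is less than $U$.
2. Every frame has $|\hat W-W|\le M^{0.9}$.
3. In every frame, for every pair $(n,Z)$, the number of such prompts in each group is within $M^{0.9}$ of the average over the frame's groups.

The numbers of slots in $[0,T]$, of possible nonempty frames, and of pairs $(n,Z)$ are bounded independently of $M$. Item 1 holds with probability $1-o(1)$ by Chebyshev's inequality. Given item 1, each frame has $O(M)$ prompts and a bounded number of groups. Conditional on the collected prompts and their values $(n,Z)$, the pilot and the assignment use fresh randomness. The errors in items 2 and 3 then have mean zero and variances $O(M^{3/2})$ and $O(M)$, respectively. Chebyshev's inequality and a union bound give $\Pr(\mathcal E)\to1$.

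From now on, assume that $\mathcal E$ holds and $M$ is large. A heavy frame in state $(i,r)$ satisfies

$$
\frac{\hat W}{U\beta^{i+1}}\ge\frac{\eta K_r}{\beta}\ge\frac2\theta.\tag{9}
$$

Rounding up therefore increases its number of blocks by a factor of at most $1+\theta/2$. Each block thus has work at least $U\beta^{i+1}/(1+\theta)$, where the work of a block is that of its attempts. Since $1/\beta\le\theta$,

$$
\text{a block with work }w\text{ has duration at most }(1+\theta)^2w/U.\tag{10}
$$

### B.2 Feasibility

**Lemma 7.** *No prompt is demoted from rank $k$. Every batch fits in its slot, and the capacity is never exceeded.*

*Proof.* Suppose that a block in state $(i,r)$ kills a block of scale $i'$. The selection rule gives $i+\kappa_r<i'+1$, that is, $i'\ge i+\kappa_r$. Skips occur only in states that have suffered a kill. By induction, every prompt of rank $r$ has scale at least $1+\kappa_1+\dots+\kappa_{r-1}$. A victim at rank $k$ would have scale at least $1+\sum_r\kappa_r>I$, which is impossible.

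Consider a frame with $g$ groups, and let $N_s$ be the number of its attempts that include stage $s$. Within one block or one light frame, each stage holds at most one group at a time. The memory of that block or light frame, running or paused, is therefore at most

$$
\sum_s(l+s)\frac{N_s}{g}+o(M)=\frac Wg+o(M).
$$

This is at most $U+o(M)$ for a block and at most $\eta U+o(M)$ for a light frame.

A light frame of class $p$ runs for at most $2\beta^p$ slots, so each of the $kI$ states has at most two running at once. Light frames and pilots together use at most $2kI\eta U+o(M)=\theta U/2+o(M)$. Each batch thus has memory at most $(1+\theta)U$. There is at most one started block per rank, so total occupancy is at most $(k+\theta)U\le(1+\varepsilon/3)^2kM\le cM$. $\blacksquare$

### B.3 Deadlines

**Lemma 8.** *Consider a prompt in a state of class $p$, and let $e$ be the end of its window for that state. By time $e+\beta^{p+1}$, the prompt has completed or moved to another state.*

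*Proof.* Suppose first that the prompt is collected at time $e+\beta^p$. Pilots and light frames finish by $e+4\beta^p$, so we need only consider blocks.

Call a slot *$p$-busy* if the block served in it had key at most $p$ when it was selected. Take a maximal sequence of $x$ consecutive $p$-busy slots, beginning at time $t_0$. At the final selection in the preceding slot, no block had key at most $p$. Hence each block served in the sequence is one of the following:

- the block started in the preceding slot, if its key then fell to at most $p$, in which case its duration is at most $2\beta^p$;
- a *new* block, meaning one of class at most $p$ that was released during the sequence.

Every block skipped during the sequence is also new. The prompts of new blocks arrived in $[t_0-3\beta^p,t_0+x)$, so their total work $V$ satisfies

$$
V\le(1+3\theta)\sigma U(x+3\beta^p).
$$

A pair (prompt, scale) belongs to at most one block that is started and never killed. By (10), new blocks of this kind have total duration at most $(1+\theta)^2V/U$.

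Such a pair also belongs to at most one block of each rank. All new blocks together therefore have duration at most $k(1+\theta)^2V/U$. Now fix a state, and list its blocks that start during the sequence and are eventually killed. No block is selected while another block of the same state is started and unfinished. So between any two consecutive blocks on the list, $H$ blocks of the same state, and hence the same duration, are skipped. Apart from the first block on each list, killed blocks thus have total duration at most $(k/H)(1+\theta)^2V/U$, where $k/H=\theta$. Since the $\kappa_r$ are distinct and positive, the first blocks on the lists have total duration at most

$$
\sum_r\ \sum_{i\le p-\kappa_r}2\beta^{i+1}\le8\beta^p.
$$

Adding these bounds and using (4),

$$
x\le(1+\theta)^3V/U+10\beta^p\le(1-\theta)(x+3\beta^p)+10\beta^p,
$$

so $x\le13h\beta^p$. A block of class $p$ has key at most $p$ from its release until it is finished, skipped or killed, so every slot in that period is $p$-busy. The period therefore ends by time $e+(13h+2)\beta^p$. This is less than $e+\beta^{p+1}$ because $h\ge7$.

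It remains to check that every prompt is collected. A prompt is in its first state from the moment it arrives. Each change of state leads to a class $p'\ge p+1$, whose window ends at some $e'\ge e$. The next collection occurs at $e'+\beta^{p'}\ge e+\beta^{p+1}$. By induction on the sequence of states, the prompt is present for it. $\blacksquare$

### B.4 Demotions

Let $B_r$ be the sum of the lengths of all prompts that ever have rank $r$.

**Lemma 9.** *For $r<k$, we have $B_{r+1}\le G\,B_r/K_r$.*

*Proof.* *Each heavy frame causes at most one kill.* Let the frame have rank $r$ and class $p$. Just after the first of its blocks starts, that block is the only started block of rank $r$. While further blocks of the frame wait, any block that starts must have class at most $p$. All these started blocks have key at most $p$, so they take precedence over the waiting blocks. When a later block of the frame starts, there is consequently no started block of rank $r$ to kill.

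*There are few heavy frames.* A heavy frame in state $(i,r)$ has $W\ge\eta U\beta^iK_r/2$, and each of its attempts has work at most $l\beta^{2i}$. Charging $\beta^i$ to each of its prompts therefore collects at least $\eta UK_r/(2l)$. By (8), a prompt of length $n$ is charged at most $2\beta^2n$ over all scales at rank $r$. So rank $r$ has at most

$$
\frac{4l\beta^2B_r}{\eta UK_r}
$$

heavy frames.

*Each block has small total length.* By (1) and (8), a prompt at scale $i$ has $n\le2S(n)/n\le2\beta^{2-i}S(n)$. The prompts of a frame arrived within $\beta^iK_r$ slots, so by item 1 of $\mathcal E$ their lengths sum to at most $2\beta^2UK_r$. By (9), a heavy frame has at least $\eta K_r/\beta$ blocks. By item 3, the lengths in each block sum to at most $2\beta^3U/\eta+o(M)\le3\beta^3U/\eta$.

Each kill leads to demotions from at most $H+1$ blocks. Multiplying these bounds gives

$$
B_{r+1}\le\frac{12l\beta^5(H+1)}{\eta^2}\cdot\frac{B_r}{K_r}\le\frac{G\,B_r}{K_r}.\qquad\blacksquare
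$$

### B.5 Latency

By Lemma 8 and (8), a prompt of length $n$ that completes in state $(i,r)$ spends at most $2\beta^{i+1}K_r\le2\beta^3K_rn$ slots in the system. Lemma 9 gives $B_{r+1}\le K^{-2^{r-1}}B_r$. Hence $B_r\le K^{1-2^{r-1}}B_1$, and so $K_rB_r\le GKB_1$. Since $\tau\le2$, on $\mathcal E$ we have

$$
F\le4\beta^3\sum_{r=1}^kK_rB_r\le4\beta^3kGK\,B_1.
$$

Here $\mathbb EB_1=F^*$. Off $\mathcal E$, $F$ is at most $T$ times the number of arrivals, which contributes $o(M)$ to $\mathbb EF$ by the Cauchy–Schwarz inequality. Thus $R(\pi)\le4\beta^3kGK$. The theorem follows from $G=O(k^3\log^2L)$ and $K\le\beta^3L^{1/(2^k-1)}$. $\blacksquare$

## Appendix C: Proof of Theorem 3

### C.1 Lower Bound

Let $N=\lfloor12c/(1-\rho)\rfloor+1$. It suffices to prove $R(\pi)\ge\gamma L2^{-3N/2}$. We may assume $L2^{-N}\ge16l^2$, since otherwise this follows from $R(\pi)\ge1-\rho$.

*The workload.* Let $n_1$ be the largest power of two that is at most $L$, and let $n_i=2^{1-i}n_1$ for $i\le N$. The horizon consists of $N$ consecutive phases, and phase $i$ has duration $D_i=(1-\rho)n_i/2$.

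Put $q(0)=1$ and $q(s)=s^{-3/2}$ for $s\ge1$. A prompt of phase $i$ has length greater than $s$ with probability $q(s)$ for $s<n_i$, and its length never exceeds $n_i$. Its mean length is at most $\sum_sq(s)<4$. We also have

$$
(l+s)\,q(s)\ge n_i^{-1/2}\qquad(0\le s<n_i).\tag{11}
$$

Its mean work $\bar S_i=\sum_{s<n_i}(l+s)q(s)$ therefore satisfies $\sqrt{n_i}\le\bar S_i\le4l+2\sqrt{n_i}\le3\sqrt{n_i}$.

Let prompts arrive at rate $M/\bar S_i$ in phase $i$. Their expected number $a_i=MD_i/\bar S_i$ satisfies

$$
\tfrac16(1-\rho)M\sqrt{n_i}\le a_i\le\tfrac12(1-\rho)M\sqrt{n_i}.
$$

Consequently $F^*\le4\sum_ia_i\le7(1-\rho)M\sqrt L$.

*Memory at the horizon.* Less than $2D_i=(1-\rho)n_i$ time passes between the start of phase $i$ and $T$. A prompt of that phase therefore finishes fewer than $n_i$ stages by time $T$, and never meets the truncation.

For each prompt, let $\bar s$ be the number of distinct stages that it has finished. Let $Y=1/q(\bar s)$ while the prompt is incomplete, and $Y=0$ afterward. On arrival $Y=1$. The value changes only when stage $\bar s$ is finished for the first time. Since the policy does not know lengths, the prompt then survives with conditional probability $q(\bar s+1)/q(\bar s)$, so the conditional mean of $Y$ is unchanged. The sum of $Y$ over the prompts of phase $i$ at time $T$ thus has expectation $a_i$.

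Let $Q_i$ be the number of prompts of phase $i$ that have not been admitted by time $T$. Each of them has $Y=1$. If no eviction has occurred, every other incomplete prompt is resident and, by (11), holds memory $l+\bar s\ge n_i^{-1/2}Y$. The variables $Y$ are bounded and evictions have probability $o(1)$, so sample paths with an eviction contribute $o(M)$ to the expectations. Hence

$$
cM\ge\sum_{i=1}^Nn_i^{-1/2}\,(a_i-\mathbb EQ_i)-o(M).
$$

If $\mathbb EQ_i\le a_i/2$ for every $i$, the sum is at least $N(1-\rho)M/12$. This is impossible for large $M$, because $N(1-\rho)/12>c$.

*Latency.* For each large $M$, some phase therefore has $\mathbb EQ_i>a_i/2$. The expected number of arrivals in the last quarter of this phase is $a_i/4$. Each earlier prompt counted by $Q_i$ waits at least $D_i/4$. Thus

$$
\mathbb EF\ge\frac{a_iD_i}{16}\ge\frac{(1-\rho)^2Mn_i^{3/2}}{192}.
$$

Since $n_i\ge L2^{-N}$, division by $F^*$ gives $R(\pi)\ge(1-\rho)L2^{-3N/2}/1344$. $\blacksquare$

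### C.2 Upper Bound

Use the slots of Section 4.2. Delay each prompt by an independent uniform number of slots in $\{1,\dots,hL\}$, and then run it without pause.

A prompt of length $n$ contributes at most $S(n)/(hL)$ to the expected memory of a given slot, and it contributes only if it arrived in the preceding $(h+1)L$ slots. By (3) and (4), the expected memory is at most $(1+\theta)\sigma U\le(1-\theta)U$. Its variance is $O(M)$. With probability $1-o(1)$, memory stays below $U$ in all slots of the horizon, so every batch fits and nothing is evicted. Each latency is then at most $(h+2)L$ slots. The exceptional event is handled as in Appendix B.5, and $R(\pi)=O(L)$. $\blacksquare$

For comparison, suppose that the mix is fixed: $\lambda_n(t)=\phi(t)\bar\lambda_n$, with $\phi\le1$ and $\sum_n\bar\lambda_nS(n)\le1$. Admitting each prompt in the next slot then gives expected memory at most $\sigma U$. The same concentration argument gives latency at most $(n+1)\tau\le3n$, as claimed in the introduction.

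## Appendix D: Proof of Theorem 4

### D.1 Part (a)

Take $\alpha$ and $X_n$ from Appendix A. In this part, let $K$ be the largest multiple of $1/\alpha$ that is at most $\alpha L^{1/k}$. As before, we may assume $\alpha K\ge2$. For $i=0,\dots,k$, let $n_i=K^i/\alpha\le L$ and $D_i=\alpha K^{i+1}$. Suppose for a contradiction that

$$
R(\pi)<\frac{\alpha^4K}{8l(k+1)}.
$$

We choose times $0=t_k\le t_{k-1}\le\dots\le t_{-1}$ in turn. Given $t_k,\dots,t_i$, define a workload $\lambda^{(i)}$ with horizon $t_i+D_i$. It sends length $n_j$ at full load on $[t_j,t_{j-1})$ for each $j>i$, and length $n_i$ at full load on $J=[t_i,t_i+D_i)$. Our choices will satisfy $t_{j-1}-t_j<D_j$, so

$$
F^*\le M\sum_{j}\frac{2D_j}{n_j}\le2(k+1)\alpha^2KM.
$$

For large $M$, it follows that $\mathbb EF\le\alpha^6K^2M/(4l)$. This is condition (5) for $(J,D_i,n_i)$.

Apply Lemma 6 with $\mu$ equal to $K^i$ times counting measure on $t_i+K^i\mathbb Z$. One of the $\alpha K$ grid points $t\in J$ has $\mathbb EX_{n_i}(t)\ge(1-\varepsilon/2)M$. Pass to a further subsequence of $M$ along which this point is the same, and call it $t_{i-1}$.

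The workloads $\lambda^{(i)}$ and $\lambda^{(0)}$ agree before $t_{i-1}$, and the policy has no forecast. Under $\lambda^{(0)}$, along the final subsequence, we therefore have

$$
\mathbb EX_{n_i}(t_{i-1})\ge(1-\varepsilon/2)M\qquad(i=0,\dots,k).
$$

A prompt counted by $X_{n_i}(t_{i-1})$ needs at least $\alpha n_i=K^i$ more full iterations, which take time at least $(1-\rho)K^i$. On the other hand,

$$
t_{-1}-t_{i-1}\le\sum_{j<i}D_j\le2\alpha K^i<(1-\rho)K^i.
$$

If there is no eviction, all these prompts are still resident at time $t_{-1}$, and so $\sum_iX_{n_i}(t_{i-1})\le cM$. This sum is always at most $(k+1)cM$, and evictions have probability $o(1)$. Taking expectations gives $(1-\varepsilon/2)(k+1)\le c$, a contradiction. Since $K\ge\alpha L^{1/k}/2$, part (a) follows. $\blacksquare$

### D.2 Part (b)

Modify Algorithm 1 as follows. A prompt of length $n$ enters directly at the scale $i$ with $\beta^{i-1}<n\le\beta^i$ and uses the cutoff $\beta^i$, so its attempt always succeeds. Use a single rank, take $\eta=\theta/(4I)$, and omit rule 6. Let $K_1=\beta^{\kappa_1}$ be the least power of $\beta$ that is at least $\max\{\beta^{I/k},\,2\beta/(\theta\eta)\}$, so that (9) holds.

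A block of scale $i$ starts only if every unfinished started block has scale at least $i+\kappa_1$. Since $\kappa_1\ge I/k$ and scales lie in $\{1,\dots,I\}$, at most $k$ blocks are started and unfinished at any time. The memory calculation of Lemma 7 applies, and so does Lemma 8. On $\mathcal E$ there are no evictions, and a prompt of length $n$ has latency at most $4\beta^3K_1n$. Hence $R(\pi)=O(K_1)=O(L^{1/k}+\log L)$. $\blacksquare$

### D.3 Part (c)

Use Algorithm 1 with its original parameters and three changes. Prompts enter directly at their final scale, as in part (b). There are no pilots, and $\hat W$ is the expected work of the frame. When a block is killed, all its prompts are demoted.

The timetable of releases, selections, skips and kills is now deterministic, independent of $M$, and computable from the forecast. This follows by induction over time. Given the earlier timetable, a prompt's membership in a frame depends only on its arrival time, its length and its own independent group assignments. The number of prompts of each length in the frame is therefore Poisson, with mean $M$ times a computable constant. This determines $\hat W/U$, and hence the frame's groups and blocks. It also gives item 2 of $\mathcal E$, by Chebyshev's inequality.

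The policy computes this timetable in advance. If a block is due to be killed, the policy admits none of its prompts and leaves that block's share of each batch empty. No resident prompt is then evicted on $\mathcal E$. Lemmas 7 and 8 apply unchanged. So does Lemma 9, whose proof already counted every prompt of a killed block as demoted. The bound of Appendix B.5 follows. $\blacksquare$

## Appendix E: Proof of Corollary 5

Fix $\varepsilon$. For $k=\lceil\log_2(1+\log_2L)\rceil$, Theorem 2 gives slowdown $O(k^4\log^2L)$ with $c=(1+\varepsilon)k$. For $k=\lceil\log L/\log\log L\rceil$, Theorem 4(b) gives slowdown $O(\log L)$ with $c=(1+\varepsilon)k$. Both are at most $(\log L)^a$ for large $L$.

Conversely, suppose that memory $cM$ permits slowdown $(\log L)^a$, and let $k=\lceil c/(1-\varepsilon)\rceil$. Theorem 1 gives $2^k=\Omega(\log L/\log\log L)$, so $c\ge(1-\varepsilon-o(1))\log_2\log L$. Since $\varepsilon$ is arbitrary, the first item follows.

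For an eviction-free policy without a forecast, Theorem 4(a) gives $\gamma L^{1/k}\le k(\log L)^a$. Either $k\ge\log L$, or taking logarithms gives $k=\Omega(\log L/\log\log L)$. This proves the second item.

For an eviction-free policy that does not know lengths, Theorem 3 gives $2^{18c/(1-\rho)}\ge\gamma L/(\log L)^a$, so $c=\Omega(\log L)$. $\blacksquare$
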